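# On the Regret of Time-Consistent $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\mathcal H_\infty$ controller for a nonzero initial state can be tuned once, or it can be retuned at every step to the current state and the remaining disturbance energy. Dynamic programming prescribes retuning. We show that this can make the dynamic regret unbounded in the initial state, even if no disturbance occurs. We consider fully observed linear systems with positive definite quadratic weights, over an infinite horizon or a finite one with the LQR terminal weight. Up to an additive logarithmic term, we determine the least regret of a controller whose worst-case cost-to-go is within $\varepsilon$ of optimal after every history. This regret is uniformly bounded if and only if $\varepsilon$ is at least an explicit threshold $\varepsilon^\star\ge0$. Below the threshold, its largest value over initial states of norm at most $X$ has order $\min\{T,\log X\}$ on a horizon $T$.

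## I. INTRODUCTION

This work concerns linear time-invariant (LTI) systems driven by an adversarial disturbance of bounded energy. When the initial state is nonzero, the attenuation level of the minimax, or $\mathcal H_\infty$, controller depends on that state and on the energy bound [1], [2]. Both quantities change as the system evolves, so a level that was optimal at the start need not remain optimal. Dynamic programming recomputes it at each step. The resulting nonlinear controller was recently derived for finite horizons by Mannini and Rawlings [3]. It is minimax after every history, a property known as strong time consistency [4].

Dynamic regret is the cost that a controller pays in excess of one that knows the disturbance in advance. It is well understood for the linear quadratic regulator (LQR) and for controllers designed to minimize it [5]–[7]. The closest work to ours is by Karapetyan, Iannelli and Lygeros [8], who study the $\mathcal H_\infty$ controller that is tuned once. For initial states that admit a saddle point, they observe that its regret vanishes at the predicted worst-case disturbance. They bound the regret in terms of the distance from that prediction, the *disturbance-reality gap*. Controllers with preview are treated in [9]. In robust optimization it is known that worst-case optimal policies need not satisfy Bellman's principle, and that they can differ widely away from the worst case [10], [11]. We are not aware of an earlier regret analysis of the retuned controller.

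Here we ask how much regret time consistency costs. One might expect it to cost nothing, since retuning corrects a prediction that has turned out to be wrong. However, a controller tuned once pays for the predicted attack once. A time-consistent controller expects the unspent energy anew at every step, and pays again each time.

We quantify this effect for positive definite weights and, on finite horizons, the LQR terminal weight. Call a controller $\varepsilon$-consistent if its worst-case cost-to-go is always within $\varepsilon$ of optimal.

- Theorem III.1 gives an explicit sum $\Psi_\varepsilon$ along the undisturbed LQR trajectory. Every $\varepsilon$-consistent controller has regret at least $\Psi_\varepsilon-O(1)$ when no disturbance occurs. One such controller, which is also exactly minimax, has regret at most $\Psi_\varepsilon+\kappa\log(1+\Psi_\varepsilon)+O(1)$ for all admissible disturbances. Here $\kappa$ is the regret gain of the certainty equivalent (CE) controller. No saddle point is assumed.
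- Proposition III.1 shows that the logarithmic term and its coefficient are attained by scalar systems with $\varepsilon=0$.
- Theorem IV.1 identifies the exact tolerance $\varepsilon^\star$ at which the regret becomes uniformly bounded. It also gives the order of growth below $\varepsilon^\star$, with the exact constant on the infinite horizon.

*Notation*: The Euclidean norm is $|\cdot|$. The norm and inner product of $\ell_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ also denotes induced norms. Finite signals are extended by zero. We write $a_+=\max\{a,0\}$, and logarithms are natural. The symbol $C$ denotes constants that depend only on $(A,B,Q,R)$ and may change from line to line.

## II. PRELIMINARIES

Consider the fully observed LTI system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t,w_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$
with stage cost $\ell(x,u)=x^\top Qx+u^\top Ru$. Throughout, $Q,R\succ0$ and $(A,B)$ is stabilizable. Let $P\succ0$ be the stabilizing solution of the LQR algebraic Riccati equation, and set
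$$\Sigma=R+B^\top PB,\quad K=\Sigma^{-1}B^\top PA,\quad F=A-BK,\quad G=B\Sigma^{-1/2}.$$
For a horizon $T\le\infty$ the cost-to-go is
$$J_t=x_T^\top Px_T+\sum_{i=t}^{T-1}\ell(x_i,u_i),$$
without the terminal term if $T=\infty$. A disturbance is *admissible* if $\|w\|\le1$.

### A. The $\mathcal H_\infty$ Problem and Time Consistency

A policy $\mu$ chooses $u_t$ as an arbitrary function of $x_0,\dots,x_t$. It therefore knows the past disturbances and the remaining energy
$$b_t=1-\sum_{i<t}|w_i|^2 .$$
Let $V_t(x,b)=\inf_\mu\sup_{\|w\|^2\le b}J_t$ be the value of the problem that starts at time $t$ in state $x$ with energy $b$. A policy is *minimax* if $J_0\le V_0(x_0,1)$ for all admissible $w$. For $\varepsilon\ge0$, it is *$\varepsilon$-consistent* if
$$J_t\le V_t(x_t,b_t)+\varepsilon\qquad\text{for all $t<T$ and all admissible } w. \tag{2}$$
Equivalently, after every admissible history its continuation is within $\varepsilon$ of minimax. A $0$-consistent policy is called *time-consistent*.

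### B. Regret Definition

We describe an input by its *correction* $v_t=\Sigma^{1/2}(u_t+Kx_t)$ to the LQR law, so that
$$x_{t+1}=Fx_t+Gv_t+w_t. \tag{3}$$
Define the bounded operators
$$Lx=(PF^{j+1}x)_{j\ge0},\qquad (Nw)_t=\sum_{j\ge0}N_jw_{t+j},\quad N_j=G^\top(F^\top)^jP .$$
The following completion of squares is standard [5]–[7].

**Lemma II.1.** There is a bounded operator $S\succeq0$ on $\ell_2$, independent of $T$, such that for every input and every $w\in\ell_2$,
$$J_0=J^\star(w;x_0)+\|v+Nw\|^2,\qquad J^\star(w;x)=x^\top Px+2\langle Lx,w\rangle+\langle w,Sw\rangle. \tag{4}$$
The same identity holds for $J_t$, with the state $x_t$ and the signals shifted to start at time $t$.

*Proof*: The Riccati equation gives
$$\ell(x_t,u_t)+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=|v_t|^2+2w_t^\top P(Fx_t+Gv_t)+w_t^\top Pw_t .$$
Sum over $t$ and substitute the solution of (3). Then $J_0$ equals $x_0^\top Px_0+2\langle Lx_0,w\rangle+\|v\|^2+2\langle v,Nw\rangle$ plus a bounded quadratic form in $w$. Completing the square gives (4). The choice $x_0=0$, $v=-Nw$ shows that $S\succeq0$. For $T=\infty$ the summation is valid if $v\in\ell_2$, and otherwise both sides are infinite. $\square$

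Thus $J^\star$ is the optimal offline cost, and the dynamic regret is
$$\mathcal R(\mu,w):=J_0-J^\star(w;x_0)=\|v+Nw\|^2. \tag{5}$$
Set $s=\|S\|$ and $\kappa=\|N\|^2$. The CE controller with prediction $\bar w$ uses $v=-N\bar w$. Hence $\kappa$ is the best constant in its infinite horizon regret bound $\kappa\|w-\bar w\|^2$.

## III. REGRET BOUNDS FOR TIME-CONSISTENT $\mathcal H_\infty$ CONTROL

### A. The Worst-Case Disturbance

Let $Y$ solve the Lyapunov equation $Y=P^2+F^\top YF$. Define a seminorm $r$ and, where $r(x)>0$, a vector $p$ by
$$r(x)=\|Lx\|=\sqrt{x^\top F^\top YFx},\qquad p(x)=\frac{(NLx)_0}{r(x)}=\frac{G^\top YFx}{r(x)}. \tag{6}$$
We will see that when $r(x)$ is large, the worst disturbance of unit energy is close to $Lx/r(x)$. The correction that prepares for it is close to $-p(x)$, which depends only on the direction of $x$.

Fix $\alpha\in(0,1)$ with $P^2\succeq\alpha^2Y$, and let $\lambda=\sqrt{1-\alpha^2}$. Since $r(x)^2=|PFx|^2+r(Fx)^2$,
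$$|PFx|\ge\alpha r(x),\qquad r(Fx)\le\lambda r(x). \tag{7}$$
The normalizations of two nonzero vectors $a,a'$ differ by at most $2\|a-a'\|/\|a'\|$. Therefore
$$|p(x)|\le\sqrt\kappa,\qquad |p(x)-p(y)|\le2\sqrt\kappa\,\frac{r(x-y)}{r(y)}. \tag{8}$$

For a step at time $t<T$ with input $u$ and disturbance $\omega$, where $|\omega|^2\le b$, define the *increment*
$$g=\ell(x,u)+V_{t+1}(Ax+Bu+\omega,\,b-|\omega|^2)-V_t(x,b).$$
Write $g_t$ for its value along a trajectory. Since the values are nonnegative, telescoping gives
$$J_t\le V_t(x_t,b_t)+\sup_k\sum_{i=t}^{k}g_i . \tag{9}$$

**Lemma III.1.** For every $(t,x,b)$ there is an input such that $g\le0$ for all $|\omega|^2\le b$. In particular, time-consistent policies exist.

*Proof*: The function $V_{t+1}(\cdot,b')$ is finite, as the LQR law shows. It is convex, because policies written as functions of past disturbances can be averaged. Hence it is continuous.

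The first input of a policy that is within $\delta$ of $V_t(x,b)$ satisfies $g\le\delta$ for every $\omega$. These inputs stay bounded as $\delta\to0$ because $R\succ0$, and any limit point has the required property. The last claim follows from (9). $\square$

The next lemma describes the problem for large states. Set
$$r_0=1+\frac{40(s+\kappa)}{\alpha^3},\qquad \theta(x)=1-\frac{2\kappa}{\alpha r(x)},$$
so that $\theta(x)\in[\tfrac12,1]$ when $r(x)\ge r_0$. We use the convention $\lambda^\infty=0$.

**Lemma III.2.** Let $t<T$, $b\in[0,1]$ and $r(x)\ge r_0$. There is a correction $v^\circ$ with the following properties.

(a) $|v^\circ|\le\sqrt{\kappa b}$ and $|v^\circ+\sqrt b\,p(x)|\le C\big(1/r(x)+\lambda^{T-t}\big)$.

(b) A policy that starts from $(t,x,b)$ with the correction $v$ has worst-case cost at least $V_t(x,b)+|v-v^\circ|^2$.

(c) The correction $v$ gives $g\le|v-v^\circ|^2/\theta(x)$ for all $|\omega|^2\le b$.

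(d) If $|v-v^\circ|\le\sqrt{\kappa b}$ and $|\omega|\le\alpha\sqrt b/3$, then $g\le-2\kappa b$.

*Proof*: For $b=0$ the claims follow from (4) with $v^\circ=0$. Let $b>0$, and index signals from time $t$. Let $\xi$ be the truncation of $Lx$ to the remaining $T-t$ steps, and $S'$ the compression of $S$ to those steps. By (7),
$$|\xi_0|\ge\alpha r(x)\ge\alpha\|\xi\|,\qquad \|Lx-\xi\|\le\lambda^{T-t}r(x).$$
Put $\nu_1=\|\xi\|/\sqrt b$, so that $\nu_1\ge\alpha r(x)>s$. For $\nu>s$, the norm of $(\nu I-S')^{-1}\xi$ is continuous in $\nu$ and lies between $\|\xi\|/\nu$ and $\|\xi\|/(\nu-s)$. Hence there is $\nu\in[\nu_1,\nu_1+s]$ such that
$$w^\star=(\nu I-S')^{-1}\xi\quad\text{satisfies}\quad\|w^\star\|^2=b .$$
The identity $\nu_1w^\star-\xi=(S'-(\nu-\nu_1)I)w^\star$ gives
$$\Big\|w^\star-\sqrt b\,\frac{\xi}{\|\xi\|}\Big\|\le\frac{s\sqrt b}{\alpha r(x)}\le\frac{\alpha\sqrt b}{3}. \tag{10}$$
Define $v^\circ=-(Nw^\star)_0$. Then (a) follows from (10) and the bound on $Lx-\xi$.

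Let $\|w\|^2\le b$, and let $\Delta w=w-w^\star$ be the gap. Since $2\langle w^\star,\Delta w\rangle\le-\|\Delta w\|^2$,
$$J^\star(w;x)-J^\star(w^\star;x)=2\nu\langle w^\star,\Delta w\rangle+\langle\Delta w,S'\Delta w\rangle\le-(\nu-s)\|\Delta w\|^2 .$$
Consider the policy that applies $v$ and then follows the CE controller with prediction $w^\star$. By (4), its cost is at most
$$J^\star(w^\star;x)-(\nu-s)\|\Delta w\|^2+\big(|v-v^\circ|+\sqrt\kappa\,\|\Delta w\|\big)^2. \tag{11}$$
Here $\nu-s\ge\alpha r(x)/2>\kappa$, so the choice $v=v^\circ$ shows that $V_t(x,b)\le J^\star(w^\star;x)$. Conversely, by (4), every policy that starts with $v$ pays at least $J^\star(w^\star;x)+|v-v^\circ|^2$ against $w^\star$. Thus $V_t(x,b)=J^\star(w^\star;x)$, and (b) holds.

The quantity $g+V_t(x,b)$ is at most the supremum of (11) over the disturbances with $w_0=\omega$. Maximizing over $\|\Delta w\|$ gives
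$$g\le\frac{|v-v^\circ|^2}{1-\kappa/(\nu-s)},$$
which implies (c).

For (d), note that $|w_0^\star|\ge2\alpha\sqrt b/3$ by (10). Hence $\|\Delta w\|\ge\alpha\sqrt b/3$. As $\nu-s-2\kappa\ge36\kappa/\alpha^2$, the bound (11) yields
$$g\le2|v-v^\circ|^2-(\nu-s-2\kappa)\frac{\alpha^2b}{9}\le-2\kappa b.\qquad\square$$

The multiplier $\nu$ is the squared attenuation level $\bar\gamma^2$ of [1], [8], computed for the current state and energy. By (b), $v^\circ$ is the only possible first correction of a minimax policy.

### B. Regret Analysis

Let $y_t=F^tx_0$ be the undisturbed LQR trajectory, and define
$$\psi_\varepsilon(x)=\big(|p(x)|-\sqrt\varepsilon\big)_+^2,\qquad \Psi_\varepsilon=\sum_{t<T:\ r(y_t)\ge1}\psi_\varepsilon(y_t). \tag{12}$$
This sum determines the regret that $\varepsilon$-consistency requires.

**Theorem III.1.** Under the assumptions of Section II, the following statements hold for all $x_0\in\mathbb R^n$, $T\le\infty$ and $\varepsilon\ge0$.

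(i) Every $\varepsilon$-consistent policy satisfies $\mathcal R(\mu,0)\ge\Psi_\varepsilon-C$.

(ii) There is a policy that is both minimax and $\varepsilon$-consistent, and that satisfies
$$\mathcal R(\mu,w)\le\Psi_\varepsilon+\kappa\log(1+\Psi_\varepsilon)+C\qquad\text{for all admissible } w. \tag{13}$$

(iii) Every time-consistent policy satisfies (13) with $\varepsilon=0$.

*Proof*:

*1) The large-state phase.* By (3) and the stability of $F$, there is a constant $D$ such that $r(x_t-y_t)\le D$ whenever $w$ is admissible and $|v_i|\le2\sqrt\kappa$ for all $i<t$. Let $\sigma$ be the first time $t$ at which $t=T$ or $r(y_t)<2(r_0+D)$.

Suppose that $t<\sigma$ and that the earlier corrections obey this bound. Then $r(x_t)\ge r(y_t)/2\ge r_0$, so Lemma III.2 applies at $(t,x_t,b_t)$. By part (a) and (8), its correction $v_t^\circ$ satisfies
$$|v_t^\circ+\sqrt{b_t}\,p(y_t)|\le C\eta_t,\qquad \eta_t:=\frac1{r(y_t)}+\lambda^{T-t}. \tag{14}$$
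Let $q_t=\sqrt{\psi_\varepsilon(y_t)}\le\sqrt\kappa$ for $t<\sigma$, and $q_t=0$ afterwards. The geometric decay in (7) gives
$$\sum_{t<\sigma}\eta_t\le C,\qquad \Psi_\varepsilon-C\le\sum_tq_t^2\le\Psi_\varepsilon. \tag{15}$$

*2) The lower bound.* If $\varepsilon\ge\kappa$, then $\Psi_\varepsilon=0$ and there is nothing to prove. Otherwise take $w=0$, so that $b_t=1$. By (2), Lemma III.2(b) and induction on $t$,
$$|v_t-v_t^\circ|\le\sqrt\varepsilon\quad\text{and}\quad|v_t|\le2\sqrt\kappa\qquad\text{for all } t<\sigma.$$
Hence $|v_t|\ge q_t-C\eta_t$, and so $|v_t|^2\ge q_t^2-C\eta_t$. Claim (i) follows from (5) and (15).

*3) The policy.* We let the controller risk only what the disturbance has already conceded, an idea borrowed from safe opponent exploitation in games [12]. Here this credit is also capped at $\varepsilon$:
$$z_0=0,\qquad z_{t+1}=\min\{\varepsilon,\ z_t-g_t\}.$$
For $t<\sigma$, apply the nonnegative multiple $v_t$ of $v_t^\circ$ that has length
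$$|v_t|=\Big(|v_t^\circ|-\sqrt{\theta(x_t)z_t}\Big)_+ . \tag{16}$$
For $t\ge\sigma$, apply the input of Lemma III.1. Step 1 applies because $|v_t|\le\sqrt{\kappa b_t}$ for $t<\sigma$.

By Lemmas III.1 and III.2(c), and by induction, $g_t\le z_t$ and $0\le z_t\le\varepsilon$. Moreover $g_t\le z_t-z_{t+1}$, so (9) gives $J_t\le V_t(x_t,b_t)+z_t$. The policy is therefore $\varepsilon$-consistent. It is minimax because $z_0=0$.

*4) The regret from time $\sigma$ on.* If $\sigma<T$, then $J_\sigma\le V_\sigma(x_\sigma,b_\sigma)$ and $r(x_\sigma)\le2r_0+3D$. By (4), the LQR law gives
$$V_\sigma(x_\sigma,b_\sigma)\le x_\sigma^\top Px_\sigma+2r(x_\sigma)+s+\kappa.$$
The offline cost from $x_\sigma$ is at least $x_\sigma^\top Px_\sigma-2r(x_\sigma)$. Consequently
$$\sum_{t\ge\sigma}|v_t+(Nw)_t|^2\le4r(x_\sigma)+s+\kappa\le C. \tag{17}$$

*5) The size of the corrections.* Call a time $t$ with $1\le t<\sigma$ *quiet* if $|w_{t-1}|\le\alpha\sqrt{b_{t-1}}/3$. At a quiet time, Lemma III.2(d) gives $z_t\ge\min\{\varepsilon,2\kappa b_t\}$. If $\varepsilon\ge2\kappa b_t$, then (16) gives $v_t=0$. Otherwise $z_t=\varepsilon\le2\kappa$, and $\sqrt{\theta(x_t)z_t}\ge\sqrt\varepsilon-C\eta_t$. In both cases, by (14),
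$$|v_t|\le\big(\sqrt{b_t}\,|p(y_t)|-\sqrt\varepsilon\big)_++C\eta_t\le\sqrt{b_t}\,q_t+C\eta_t .$$
At any other time with $1\le t<\sigma$ we have $b_t\le(1-\alpha^2/9)b_{t-1}$. The bounds $|v_t|\le\sqrt{\kappa b_t}$ therefore sum to at most $C$ over these times and $t=0$.

It follows that $v=v'+v''$ on $[0,\sigma)$, where $|v_t'|\le\sqrt{b_t}\,q_t$ and $\sum_t|v_t''|\le C$. Extend $v'$ by zero. Since $|v'_t+(Nw)_t|\le2\sqrt\kappa$ and $\|Nw\|^2\le\kappa$, equations (5) and (17) give
$$\mathcal R(\mu,w)\le\sum_tb_tq_t^2+2\langle v',Nw\rangle+C. \tag{18}$$

*6) The cross term.* Energy spent on increasing the second term of (18) reduces the first. To balance the two, define $h_t=(1+\sum_{i\ge t}q_i^2)^{1/2}$, and let products and quotients with $h$ be taken entrywise. Exchanging the order of summation,
$$\sum_tb_tq_t^2=\sum_tq_t^2-\sum_i|w_i|^2\sum_{t>i}q_t^2\le\Psi_\varepsilon-\|hw\|^2+1+\kappa. \tag{19}$$
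Since $q_t^2=h_t^2-h_{t+1}^2$, comparison with integrals gives
$$\sum_t\frac{q_t^2}{h_t^2}\le\log(1+\Psi_\varepsilon),\qquad\sum_t\frac{q_t^2}{h_t^4}\le1 .$$
Now write
$$\langle v',Nw\rangle=\langle v'/h,\,N(hw)\rangle+\sum_{t,j\ge0}\frac{h_t-h_{t+j}}{h_t}\,v_t'^\top N_jw_{t+j}.$$
We have $0\le h_t-h_{t+j}\le j\kappa/h_t$. By the Cauchy–Schwarz inequality in $t$, the double sum is at most $\kappa\sum_jj\|N_j\|\le C$. Hence
$$2\langle v',Nw\rangle\le\kappa\|v'/h\|^2+\|hw\|^2+C\le\kappa\log(1+\Psi_\varepsilon)+\|hw\|^2+C .$$
Together with (18) and (19), this proves (ii).

Finally, by Lemma III.2(b) and induction, a time-consistent policy applies $v_t=v_t^\circ$ for all $t<\sigma$. This is (16) with $\varepsilon=0$. It also satisfies $J_\sigma\le V_\sigma(x_\sigma,b_\sigma)$. Steps 4–6 thus apply to it, which proves (iii). $\square$

*Remark*: For a time-consistent policy and any admissible $w$, equations (14), (15) and (17) give
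$$\Big|\sqrt{\mathcal R(\mu,w)}-\Big(\sum_{t<\sigma}b_t|p(y_t)|^2\Big)^{1/2}\Big|\le C .$$
Its regret is therefore governed by the energy that the disturbance leaves unspent while the state is large.

The second term in (13) cannot be reduced in general.

**Proposition III.1.** Let $n=m=1$, $A\ne0$, $B\ne0$ and $T=\infty$, and put $\phi=G^2P^2/(1-F^2)$. As $|x_0|\to\infty$, every time-consistent policy satisfies
$$\sup_{\|w\|\le1}\mathcal R(\mu,w)=\frac{\phi}{\log(1/|F|)}\log|x_0|+\kappa\log\log|x_0|+O(1).$$

*Proof*: We may assume $B>0$. Here $F\neq0$, $p(y_t)=\sqrt\phi\operatorname{sgn}(y_{t+1})$ and $\sqrt\kappa=GP/(1-|F|)$. Also $\sigma=\log|x_0|/\log(1/|F|)+O(1)$ and $\Psi_0=\phi\sigma+O(1)$. The upper bound is thus Theorem III.1(iii).

For the lower bound, put $k=\kappa/\phi$ and $a_t=k/(\sigma-t+k)$ for $t\le\sigma$. Take
$$w_t=-\operatorname{sgn}(y_{t+1})\,\frac{a_t}{\sqrt k}\quad(t<\sigma),\qquad w_t=0\quad(t\ge\sigma).$$
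Comparison with an integral gives $1-b_t\le a_t\le1$ for $t\le\sigma$, so $w$ is admissible. For $t<\sigma$, the number $(Nw)_t$ has the sign of $-p(y_t)$ and modulus at least $\sqrt\phi\,a_t(1-|F|^{\sigma-t})$. Since $v_t=v_t^\circ$, (14) gives
$$|v_t+(Nw)_t|\ge\sqrt\phi\,\big(\sqrt{1-a_t}+a_t\big)-C\big(\eta_t+|F|^{\sigma-t}\big).$$
The error terms have a bounded sum, and $(\sqrt{1-a}+a)^2\ge1+a-a^2$ on $[0,1]$. Moreover $\sum_{t<\sigma}a_t=k\log\sigma+O(1)$ and $\sum_{t<\sigma}a_t^2\le k$. The regret is therefore at least $\phi\sigma+\kappa\log\sigma-C$. $\square$

## IV. THE CONSISTENCY THRESHOLD

We now determine how much inconsistency must be tolerated to keep the regret bounded. Define
$$\mathcal R_\varepsilon(X,T)=\sup_{|x_0|\le X}\ \inf_{\mu\ \varepsilon\text{-consistent}}\ \sup_{\|w\|\le1}\mathcal R(\mu,w).$$
For $\rho>0$, let $E_\rho$ consist of the real vectors in the complex span of the eigenvectors of $F$ whose eigenvalues have modulus $\rho$. Let $\mathcal E=\bigcup_{\rho>0}E_\rho\setminus\{0\}$, and define
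$$\varepsilon^\star=\max_{x\in\mathcal E}\frac{|G^\top YFx|^2}{x^\top F^\top YFx},\qquad c_\varepsilon=\max_{\rho,\ x\in E_\rho\setminus\{0\}}\ \lim_{k\to\infty}\frac{\sum_{t<k}\psi_\varepsilon(F^tx)}{k\log(1/\rho)}. \tag{20}$$
Both are taken to be zero if $\mathcal E$ is empty. The limit is shown to exist below. Computing $\varepsilon^\star$ takes one generalized eigenvalue problem for each modulus.

The following lemma shows that LQR trajectories stay close to $\mathcal E$ in direction, uniformly over initial states. It does not require $F$ to be diagonalizable.

**Lemma IV.1.** If $F^nx_0\ne0$, then $\delta_t=\operatorname{dist}(y_t/|y_t|,\mathcal E)$ satisfies $\sum_{t\ge n}\delta_t^2\le C$.

*Proof*: Work in complex Jordan coordinates, which changes norms only by constant factors. Let $F_d$ be the diagonal part of $F$. For $t\ge n$, each coordinate of $y_t$ either vanishes identically or has the form $y_{t,i}=\zeta_i^tf_i(t)$. Here $\zeta_i\neq0$ is an eigenvalue and $f_i$ is a nonzero polynomial of degree less than $n$.

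These polynomials have at most $n^2$ complex roots in total. Let $d_t$ be the distance from $t$ to the set of roots, with $d_t=\infty$ if there are none. Factoring $f_i$ shows that
$$\Big|\frac{f_i(t+1)}{f_i(t)}-1\Big|\le\frac{2^n}{d_t}\qquad\text{whenever } d_t\ge1. \tag{21}$$
Hence there is $\bar d\ge1$, depending only on $F$, with the following property. If $d_t\ge\bar d$ and $|\zeta_i|<|\zeta_j|$, then $|y_{t,i}/y_{t,j}|$ shrinks at least by a fixed factor from $t$ to $t+1$.

At most $C$ times have $d_t<\bar d$, and each of them has $\delta_t\le1$. The remaining times form at most $n^2+1$ intervals. On them, let $m_t$ be the largest value of $\min\{|y_{t,i}/y_{t,j}|,|y_{t,j}/y_{t,i}|\}$ over pairs with $|\zeta_i|\ne|\zeta_j|$, or zero if there is no such pair. Summing geometric series on each interval, and summing $d_t^{-2}$ root by root, gives
$$\sum_{t\ge n:\ d_t\ge\bar d}\big(m_t^2+d_t^{-2}\big)\le C .$$

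At such a time, let $\rho$ be the eigenvalue modulus that belongs to the largest coordinate of $y_t$. Let $y'$ retain only the coordinates with that modulus. Then $|y_t-y'|\le Cm_t|y_t|$, and (21) gives $|(F-F_d)y'|\le C|y_t|/d_t$. The kernel of $F-F_d$ on the coordinates of modulus $\rho$ is the complex span of $E_\rho$. Thus $y'$ is within $C|y_t|/d_t$ of that span. Taking real parts in the original coordinates gives $\delta_t\le C(m_t+1/d_t)$, which proves the claim. $\square$

**Theorem IV.1.** Under the assumptions of Section II, the following dichotomy holds.

(i) If $\varepsilon\ge\varepsilon^\star$, then $\mathcal R_\varepsilon(X,T)\le C$ for all $X$ and $T$.

(ii) If $0\le\varepsilon<\varepsilon^\star$ is fixed, then $\mathcal R_\varepsilon(X,T)=\Theta(\min\{T,\log X\})$ as this minimum tends to infinity. Moreover $c_\varepsilon>0$ and
$$\lim_{X\to\infty}\frac{\mathcal R_\varepsilon(X,\infty)}{\log X}=c_\varepsilon .$$

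Both statements remain true if the policies are also required to be minimax.

*Proof*: By Theorem III.1, it suffices to prove the statements for $\sup_{|x_0|\le X}\Psi_\varepsilon$. The times $t<n$ contribute at most $n\kappa$, so we may assume that $F^nx_0\ne0$. The subspace $\operatorname{im}F^n$ contains $\mathcal E$ and every $y_t$ with $t\ge n$. On this subspace $F$ is injective, so $r$ is a norm there.

By (8), $|p(y_t)|\le\sqrt{\varepsilon^\star}+C\delta_t$ for $t\ge n$. If $\varepsilon\ge\varepsilon^\star$, then $\psi_\varepsilon(y_t)\le C\delta_t^2$, and (i) follows from Lemma IV.1.

On a nonzero $E_\rho$, the map $F/\rho$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. The closure of its powers is therefore a compact abelian group. By Weyl's theorem, the powers are equidistributed in this group with respect to Haar measure [13, Ch. 4]. The function $\psi_\varepsilon$ is continuous on $E_\rho\setminus\{0\}$ and invariant under scaling. Hence $k^{-1}\sum_{t<k}\psi_\varepsilon(F^tx)$ converges to the Haar average of $\psi_\varepsilon$ over the orbit of $x$. By equicontinuity on the unit sphere, the convergence is uniform in $x$.

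Haar measure has full support, so the average is positive whenever $\psi_\varepsilon(x)>0$. Thus $c_\varepsilon>0$ for $\varepsilon<\varepsilon^\star$.

Take $x_0$ of norm $X$ in a direction that attains $c_\varepsilon$. The sum (12) then has $\min\{T,\log X/\log(1/\rho)\}+O(1)$ terms, which gives both lower bounds in (ii). For any $|x_0|\le X$ with $X\geq1$, (7) gives $\Psi_\varepsilon\le\kappa\min\{T,C+C\log X\}$. This proves the order of growth.

It remains to bound the limit from above. Fix $c>c_\varepsilon$. On $E_\rho\setminus\{0\}$ we have $\log(r(x)/r(F^kx))=k\log(1/\rho)+O(1)$. Hence there is $k$ such that
$$\sum_{j<k}\psi_\varepsilon(F^jx)<c\log\frac{r(x)}{r(F^kx)} \tag{22}$$
for all $x\in\mathcal E$. By compactness, (22) also holds for all unit vectors in $\operatorname{im}F^n$ sufficiently close to $\mathcal E$. By Lemma IV.1, the number of times $t\ge n$ at which it fails for $x=y_t$ is bounded independently of $x_0$.

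Cut the terms of (12) with $t\ge n$ into consecutive blocks of length $k$. Bound the last block, and each block at whose start (22) fails, by $k\kappa$. Apply (22) to the others. The logarithms are nonnegative for all blocks and telescope, so $\Psi_\varepsilon\le c\log X+O(1)$. Letting $c\downarrow c_\varepsilon$ completes the proof. $\square$

The threshold is positive exactly when $B^\top Ye\ne0$ for some eigenvector $e$ of $F$ with a nonzero eigenvalue. This holds, for example, if $B\ne0$, $A$ is invertible and $F$ is diagonalizable. Indeed, $F=(I+BR^{-1}B^\top P)^{-1}A$ is then invertible, its eigenvectors span $\mathbb C^n$, and $Y\succ0$. For all such systems, time consistency is incompatible with uniformly bounded regret.

For comparison, consider the infinite horizon controller $u_t=-K(\bar\gamma)x_t$ of [8], tuned once at an initial state that admits a saddle point. Its signal $v+Nw$ is affine in $w$ and vanishes at the worst-case disturbance $w^\star$ [8]. By (5), its regret equals the regret of the same feedback under $w-w^\star$ from the zero state. As $\|w-w^\star\|\le2$, this is at most four times the squared closed-loop gain. That gain is at most $\bar\gamma$, and it tends to the LQR closed-loop gain as $\bar\gamma\to\infty$ because $K(\bar\gamma)\to K$ [2]. The regret of this controller is therefore bounded uniformly over these initial states. For $\varepsilon=0$, the growth in Theorem IV.1(ii) comes from retuning alone.

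## V. NUMERICAL EXAMPLE

Take $A=B=Q=R=1$, the system used in [1] and [8], with $T=\infty$. With $\varphi=(1+\sqrt5)/2$ we have $P=\varphi$, $F=\varphi^{-2}$ and $GP=1$. Therefore
$$\kappa=\varphi^2\approx2.618,\qquad\varepsilon^\star=\frac{\varphi^2}{\sqrt5}\approx1.171,\qquad c_\varepsilon=\frac{(\sqrt{\varepsilon^\star}-\sqrt\varepsilon)_+^2}{2\log\varphi}.$$

| Tolerance $\varepsilon$ | $0$ | $0.1$ | $0.5$ | $\ge\varepsilon^\star$ |
|---|---|---|---|---|
| Growth rate $c_\varepsilon$ | $1.217$ | $0.609$ | $0.146$ | $0$ |

By Proposition III.1, the time-consistent controller has worst-case regret $c_0\log|x_0|+\varphi^2\log\log|x_0|+O(1)$. Without any disturbance its regret is $c_0\log|x_0|+O(1)$. The undisturbed regret of the controller tuned once tends instead to $\varepsilon^\star/(1-F^2)\approx1.371$. The two controllers have the same worst-case cost.

## VI. CONCLUSIONS

Requiring an $\mathcal H_\infty$ controller to remain minimax after every history has a price in regret, which can be computed from the LQR Riccati equation and one Lyapunov equation. Whenever $\varepsilon^\star>0$, its worst case over initial states grows logarithmically with their size on the infinite horizon. This price is small compared with the total cost, but it is unbounded compared with the disturbance energy. A tolerance of $\varepsilon^\star$ in the later subproblems removes the growth without weakening the initial minimax guarantee, and no smaller tolerance does. Output feedback, where the remaining energy is not observed, is left open.
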